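# Ultrametric Cluster Hierarchies: Is That All of Them?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a relaxed ultrametric, the optimal $k$-median, $k$-means and $k$-center solutions can be chosen to be nested as $k$ grows. We ask which other ways of aggregating point-to-center distances have this property. Among symmetric norms, the optimal partitions always form a hierarchy exactly for the $\ell_z$ norms. Without convexity, one new freedom appears: the distance of the single farthest point may be discounted, or even ignored. In particular, $k$-means with one outlier has nested optimal solutions, and all of them can be computed in sorting time. We then prove a converse. Among continuous, symmetric, homogeneous and strictly increasing objectives, these discounted power sums are the only ones whose optimal center sets can always be nested. Neither classification assumes differentiability or additivity.

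## 1 Introduction

A cluster hierarchy has to serve every number of clusters at once. This usually requires a compromise, because the best partition into $k+1$ clusters need not refine the best partition into $k$. Draganov et al. [1] showed that ultrametrics need no compromise for $k$-center or $(k,z)$-clustering. A single ordering of the points gives optimal centers for every $k$. Each of these objectives therefore turns one cluster tree into a new one, which is the basis of their SHiP framework.

This invites a question about the objectives themselves. One could also minimize the sum of the ten largest distances, a blend of $k$-median and $k$-center, or a sum that omits outliers. *Which objectives have nested optimal solutions in every ultrametric?*

**Our results.** We work with the relaxed ultrametrics of [1]. The answer is governed by the family

$$F_{z,\lambda}(w)=\Big(\sum_i w_i^z-\lambda\max_i w_i^z\Big)^{1/z},\qquad z>0,\quad 0\le\lambda\le1,$$

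where $w$ lists the point-to-center distances. The case $\lambda=0$ is $(k,z)$-clustering, and $\lambda=1$ discards one outlier. We prove three statements.

1. Every $F_{z,\lambda}$ has nested optimal center sets. They can be found in $\texttt{Sort}(n)$ time, the time needed to sort $n$ numbers.
2. Up to a constant factor, no other continuous, symmetric, homogeneous and strictly increasing objective has nested optimal center sets.
3. Among all symmetric norms, only the multiples of $\ell_z$ norms have nested optimal partitions, even if centers may change between levels.

Thus the farthest point may receive less weight than the others, but giving it more weight destroys the hierarchy until we reach $k$-center itself. Similarly, the optimal centers stay nested with one outlier, but not with two.

## 2 Related Work

**Ultrametrics.** Greedy algorithms on trees are optimal for several particular objectives, including phylogenetic diversity [2] and the perimeter of an ultrametric subset [3]. Other clustering problems on ultrametrics can be solved by dynamic programming [4], which does not relate the solutions for different $k$.

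**Hierarchical Clustering.** In general metrics, nested centers and nested partitions are studied through approximation ratios [5, 6, 7]. A separate line of work characterizes the cost functions on entire trees whose minimizers recover an ultrametric's own dendrogram [8, 9]. Our objectives score flat clusterings, and their hierarchies usually differ from that dendrogram.

**Center-Based Clustering.** Symmetric norms [10] and outliers [11] are standard extensions of the classical objectives. The closest work is [1], which generalizes results for $k$-center under the density-connectivity distance [12] and $k$-median in hierarchically well-separated trees [13]. These papers show that particular objectives are nested. We know of no earlier converse, and of no earlier nestedness result for $\lambda>0$.

Two classical ideas enter our proofs. The condition in Lemma A.3 is an ordinal relative of the triple condition for gross substitutes [14]. That theory varies additive prices, which are unavailable here: we must construct an additive scale from comparisons alone. The power law in Lemma A.8 follows the argument behind Bohnenblust's characterization of $L_p$ spaces [15]. He assumes that parts of a vector can be evaluated independently of the rest. We derive a restricted form of this independence from nestedness, and its unrestricted form is false for $\lambda>0$.

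## 3 Ultrametrics and Objectives

**Definition 3.1** ([1]). A *relaxed ultrametric* on a finite set $L$ is a symmetric function $d:L\times L\to\mathbb R_{\ge0}$ with $d(p,r)\le\max(d(p,q),d(q,r))$ for all $p,q,r$.

Self-distances may be positive, as they are for the density-connectivity distance in [1]. Algorithms receive $d$ as an *LCA-tree* with $O(n)$ nodes, where $n=|L|$. Its leaves are the points, and $d(p,q)$ is stored at their lowest common ancestor.

**Definition 3.2.** An *objective* is a function $F\ge0$ on finite nonnegative vectors that is unchanged by permuting entries or appending zeros. It is continuous in each dimension, nondecreasing in each entry, not identically zero, and homogeneous: $F(tw)=tF(w)$ for $t\ge0$. It is *strictly increasing* if raising any entry raises its value. It is a *symmetric norm* if it is convex.

A center set $\mathbf C\subseteq L$ has cost $F\big((d(p,\mathbf C))_{p\in L}\big)$, where $d(p,\mathbf C)=\min_{c\in\mathbf C}d(p,c)$. Let $\mathrm{OPT}_k$ be the least cost of $k$ centers. To evaluate a partition, choose one center in each cluster, apply $F$ to the distances from the points to their own centers, and minimize over these choices.

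**Definition 3.3.** An objective is *incremental* if every relaxed ultrametric has an ordering of its points whose first $k$ points have cost $\mathrm{OPT}_k$, for all $k$. It is *hierarchical* if every relaxed ultrametric has partitions $\mathcal P_1,\dots,\mathcal P_n$ such that $\mathcal P_k$ has $k$ clusters and cost $\mathrm{OPT}_k$, and $\mathcal P_{k+1}$ refines $\mathcal P_k$.

Incremental objectives are hierarchical (Lemma A.1). We use one earlier clustering result.

**Theorem 3.4** ([1], Theorem 4.2 and its proof in Appendix A.4). *The objective $\sum_iw_i$ is incremental. An ordering with optimal prefixes can be computed from the LCA-tree in $\texttt{Sort}(n)$ time.*

## 4 Objectives with Nested Optima

We first enlarge the list of objectives that give hierarchies.

**Theorem 4.1.** *For all $z>0$ and $\lambda\in[0,1]$, the objective $F_{z,\lambda}$ is incremental. With unit-cost arithmetic and powers, an ordering with optimal prefixes can be computed in $\texttt{Sort}(n)$ time.*

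The next two theorems are converses.

**Theorem 4.2.** *A strictly increasing objective is incremental if and only if it is a positive multiple of $F_{z,\lambda}$ for some $z\in(0,\infty)$ and $\lambda\in[0,1)$.*

**Theorem 4.3.** *For a symmetric norm $F$, the following are equivalent:*

1. *$F$ is hierarchical;*
2. *$F$ is incremental;*
3. *$F$ is a positive multiple of the $\ell_z$ norm for some $z\in[1,\infty]$.*

An instance has finitely many orderings, so an objective that is a pointwise limit of incremental objectives is incremental. Let $w_{(1)}\ge w_{(2)}$ be the two largest entries of $w$. Taking $1-\lambda=\theta^z$ and $z\to\infty$ shows that $\max(\theta w_{(1)},w_{(2)})$ is incremental for every $\theta\in[0,1]$. This includes $k$-center with zero or one outlier.

**Proof Overview.** For Theorem 4.1, we show that an optimal discounted solution is either the ordinary solution with $k$ centers, or the ordinary solution with $k+1$ centers with one of them withheld. The withheld centers can be chosen consistently across $k$ (Appendix A.2).

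Both converses start from three distant groups of points, each of which can give up a center. If one group is the unique best choice when one center is removed, then the other two cannot be the unique best choice when two are removed (Appendix A.3).

For norms, we make the three groups almost identical. This forces the trade-off between two distance values to be independent of how many points have those values. These trade-offs must come from a gradient for every choice of multiplicities, which forces a power law (Appendix A.4).

Without convexity, we first compare vectors that have the same, repeated, largest entry. Nested centers force these comparisons to follow a power sum. The three-group condition then shows that the largest entry contributes only a linear correction, provided that it is small compared with the sum. Finally, we propagate this formula to all vectors (Appendix A.5).

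## 5 From Theory to Practice

The new hierarchies need only a linear scan after the algorithm of [1]. Since $d^z$ is again a relaxed ultrametric, it suffices to treat $z=1$.

Let $c_1,\dots,c_n$ be the ordering of Theorem 3.4 and let $\mathbf C_k=\{c_1,\dots,c_k\}$. Let $S_k$ and $R_k$ be the sum and the maximum of the distances $d(p,\mathbf C_k)$. For $k\ge2$, define the *gain* $g_k=S_{k-1}-S_k$ and the *height* $h_k=d(c_k,\mathbf C_{k-1})$.

> **Algorithm 1: Discounted centers.** Set $\mathbf C_1^*=\mathbf C_1$ and $\mathbf C_n^*=\mathbf C_n$. For $k=2,\dots,n-1$:
>
> 1. Maintain $m_k=\min_{2\le o\le k}(g_o-\lambda h_o)$ and its largest minimizing index $o_k$.
> 2. If $m_k<g_{k+1}-\lambda R_k$, call $k$ *exceptional* and set $\mathbf C_k^*=\mathbf C_{k+1}\setminus\{c_{o_k}\}$.
> 3. Otherwise set $\mathbf C_k^*=\mathbf C_k$.

The table collects the consequences for common objectives.

| Objective | Outcome | Reason |
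|---|---|---|
| $k$-median or $k$-means with one outlier | incremental | Theorem 4.1 |
| $k$-center with one outlier | incremental | limit of Theorem 4.1 |
| $k$-median or $k$-means with $q\ge2$ outliers | not incremental | Appendix A.3 |
| Sum of the $q\ge2$ largest distances | not hierarchical | Theorem 4.3 |
| Proper convex combination of $k$-median and $k$-center | not hierarchical | Theorem 4.3 |
| Ordered median with nonincreasing weights | hierarchical only for $k$-median and $k$-center | Theorem 4.3 |

## 6 Conclusions and Limitations

Nestedness in ultrametrics determines the objective up to very few parameters. For norms, only the exponent is free. For strictly increasing objectives, there is also a discount on one point.

Theorem 4.2 uses both strict monotonicity and nested centers. We do not classify nonconvex objectives when either assumption is dropped.

The converses also use positive self-distances. They remain valid for ordinary ultrametrics with a prescribed set of candidate centers. To see this, replace $d$ by $\max(d,\varepsilon)$, which preserves a counterexample for small $\varepsilon>0$, and give each point $p$ a private candidate at distance $d(p,p)$. We leave open whether further objectives qualify for ordinary ultrametrics in which every point is a candidate.

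## A Proofs for Sections 3–5

### A.1 Notation and Basic Facts

We write $s^{[k]}$ for $k$ copies of $s$, use commas for concatenation, and write $|w|$ for the sum of the entries of $w$. Zeros are appended whenever needed.

The strong triangle inequality gives $d(p,p)\le d(p,q)$. It also gives the *isosceles rule*: if $d(p,q)<d(q,r)$, then $d(p,r)=d(q,r)$.

**Lemma A.1.** *Every incremental objective is hierarchical.*

*Proof.* Take an ordering with optimal prefixes. Assign each center to itself and every other point to its earliest nearest center. Suppose that $p\ne c_k$ changes cluster when $c_k$ is added. Then $p$ is strictly closer to $c_k$ than to all earlier centers. By the isosceles rule, $p$ and $c_k$ have the same distances to those centers, so they were in the same cluster. Hence exactly one cluster splits. ∎

### A.2 Discounting the Farthest Point

We use the notation of Section 5, with $z=1$ and $m_1=\infty$. Write $S(\mathbf C)$ and $R(\mathbf C)$ for the sum and maximum of the distances to $\mathbf C$, so that its cost is $S(\mathbf C)-\lambda R(\mathbf C)$.

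Adding $c$ to $\mathbf C$ lowers $S$ by $\sum_p(d(p,\mathbf C)-d(p,c))_+$. This quantity does not increase as $\mathbf C$ grows, and $c_k$ maximizes it for $\mathbf C=\mathbf C_{k-1}$. Together with the strong triangle inequality, this gives

$$g_k\ge g_{k+1},\qquad R_{k-1}=\max(h_k,R_k).\tag{1}$$

**Lemma A.2.** *For $k<n$, the set $\mathbf C_k^*$ is optimal, and*
$$\mathrm{OPT}_k=S_{k+1}+\min(g_{k+1}-\lambda R_k,\ m_k).$$

*Proof.* **Upper bound.** The set $\mathbf C_k$ attains the first term. For $2\le o\le k$, let $\mathbf C'=\mathbf C_{k+1}\setminus\{c_o\}$ and $h'=d(c_o,\mathbf C')\le h_o$. Compare, point by point, the effect of adding $c_o$ to $\mathbf C'$ and to its subset $\mathbf C_{o-1}$. No point gains more in the first case, and $c_o$ itself gains $h_o-h'$ less. Since $R(\mathbf C')\ge h'$ and $\lambda\le1$, the cost of $\mathbf C'$ is at most

$$S_{k+1}+g_o-(h_o-h')-\lambda h'\le S_{k+1}+g_o-\lambda h_o.$$

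**Lower bound.** Let $|\mathbf C|=k$ and $\rho=R(\mathbf C)$. If $\rho\le R_k$, the cost is at least $S_k-\lambda R_k$. So assume $\rho>R_k$. Choose $q$ with $d(q,\mathbf C)=\rho$, and set

$$A=\{p:d(p,q)<\rho\},\qquad B=\{p:d(p,q)\le\rho\}.$$

The set $\mathbf C$ misses $A$ and meets $B\setminus A$. Every point of $A$ has distance exactly $\rho$ from every point of $B\setminus A$. Since $R_k<\rho$, the set $\mathbf C_k$ meets both $A$ and $B\setminus A$. Let $c_i$ and $c_j$ be its first centers in these two sets, respectively, and put

$$o=\max(i,j),\qquad \gamma=\sum_{p\in A}(\rho-d(p,c_i)).$$

Then $2\le o\le k$ and $h_o=\rho$. Adding $c_i$ to $\mathbf C$ lowers $S$ by at least $\gamma$, so $S(\mathbf C)\ge S_{k+1}+\gamma$. It remains to show $g_o\le\gamma$.

If $j<i$, then adding $c_i$ to $\mathbf C_{i-1}$ helps only the points of $A$, and $g_i=\gamma$.

If $i<j$, then $\mathbf C_{i-1}$ misses $B$, and points outside $B$ are equidistant from $c_i$ and $c_j$. Hence

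$$g_j\le\sum_{p\in B}(\rho-d(p,c_j))\le\sum_{p\in B}(\rho-d(p,c_i))=\gamma.$$

The first inequality holds because $c_i$ already serves $B$ within distance $\rho$. The second holds because $S(\mathbf C_i)\le S(\mathbf C_{i-1}\cup\{c_j\})$. ∎

*Proof of Theorem 4.1.* We always have $\mathbf C^*_{k-1}\subset\mathbf C_k$. For nestedness, it therefore suffices to show $c_{o_k}\notin\mathbf C^*_{k-1}$ when $k$ is exceptional.

If $k-1$ is exceptional too, then $m_{k-1}<g_k-\lambda R_{k-1}\le g_k-\lambda h_k$. Thus $o_k=o_{k-1}$, and this center was already withheld.

Otherwise $\mathbf C^*_{k-1}=\mathbf C_{k-1}$, and we claim $o_k=k$. If $o_k<k$, then $m_{k-1}=m_k<g_k-\lambda h_k$. By (1), we also have $m_k<g_{k+1}-\lambda R_k\le g_k-\lambda R_k$. These two bounds give $m_{k-1}<g_k-\lambda R_{k-1}$, which makes $k-1$ exceptional, a contradiction.

For the running time, use the marking procedure of [13, 1]. Walk upward from each $c_k$, marking nodes until a marked node is reached. That node stores $h_k$. The gain $g_k$ is the sum, over newly marked nodes $\eta$, of $d(\mathrm{parent}(\eta))-d(\eta)$ times the number of leaves below $\eta$. The radii follow from (1) and $R_n=\max_pd(p,p)$. These computations and Algorithm 1 take $O(n)$ time, since we output only the new center at each step. ∎

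### A.3 Three Competing Groups

Fix a vector $\beta$. An *item* $x=(a\to D)$ selects a nonempty subvector $a$ of $\beta$ whose entries are at most $D$. We call $D$ its *top*. The vector $\beta+x$ is obtained by raising the selected entries to $D$. Items used together always select disjoint coordinates. Given three items, write $F_i=F(\beta+x_i)$ and $F_{ij}=F(\beta+x_i+x_j)$.

The *ladder* of a vector $a$ has one point per entry, with $d(p,q)=\max(a_p,a_q)$ for all $p,q$. Its points always pay at least $a$, and a center at a smallest entry makes them pay exactly $a$.

**Lemma A.3.** *Suppose that $F$ is incremental, or that $F$ is hierarchical and $F(1)>0$. Then no three items satisfy*

$$F_1<\min(F_2,F_3)\qquad\text{and}\qquad F_{23}<\min(F_{12},F_{13}).\tag{2}$$

We call a triple $(x_1;x_2,x_3)$ satisfying (2) a *conflict*.

*Proof.* Write $x_i=(a^i\to D_i)$ and $\beta=(a^1,a^2,a^3,r)$. Choose $N$ at least the length of $\beta$ with $F(1^{[N]})>0$. For $i=1,2,3$, let group $i$ consist of the ladders of $a^i$ and $0^{[N]}$ at distance $D_i$ from each other. Let group $0$ be the ladder of $(r,0^{[N]})$.

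Place the groups at a very large mutual distance. Then every optimal solution with at least four centers has a center in each group. If $F(1)>0$, no cluster of an optimal partition of this size meets two groups.

With a single center, the cost vector of group $i\ge1$ dominates, up to order, the vector $a^i$ raised to $D_i$. A center in the zero ladder attains this bound. With two centers the group can attain $a^i$, and further centers do not help. Group $0$ needs only one center. Therefore $\mathrm{OPT}_6=\min_iF_i$ and $\mathrm{OPT}_5=\min_{i<j}F_{ij}$.

Under (2), group $1$ has one center in every optimal solution of size six, and two in every optimal solution of size five. The same counts hold for clusters when $F(1)>0$. This rules out nestedness. ∎

For example, let $F$ be the sum of all but the $q\ge2$ largest entries, and let $\beta=(1,1,3^{[q-2]})$. Take the item $((1,1)\to3)$ and two copies of $(0\to3)$. Then $(F_1,F_2,F_3)=(0,1,1)$ and $(F_{23},F_{12},F_{13})=(2,3,3)$, so $F$ is not incremental. Taking square roots of the distances gives the same conclusion for $k$-means.

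### A.4 Symmetric Norms

In Theorem 4.3, (3) implies (2) by Theorem 4.1 and its limit $z\to\infty$, and (2) implies (1) by Lemma A.1. Now let $F$ be a hierarchical symmetric norm. Then $F(1)>0$, so there are no conflicts.

Fix $m\ge2$. For positive integers $K$ and $k=(k_1,\dots,k_m)$, consider the convex function

$$G_{k,K}(t_0,t)=F\big(t_0^{[K]},t_1^{[k_1]},\dots,t_m^{[k_m]}\big).$$

Call $t\in(0,1)^m$ *regular* if its entries are distinct and every $G_{k,K}$ is differentiable at $(1,t)$. By convexity and homogeneity, almost every $t$ is regular.

Fix a regular $t$, set $t_0=1$, and let $w$ be the displayed argument of $F$. It has a *top block* and $m$ *lower blocks*. Put $\gamma_0=\partial_0G_{k,K}/K$ and $\gamma_i=\partial_iG_{k,K}/k_i$. Every subgradient of $F$ at $w$ has average $\gamma_i$ on block $i$. By symmetry, the vector of these block averages is itself a subgradient.

A subgradient $\xi$ satisfies $\langle\xi,w\rangle=F(w)>0$. Monotonicity and swapping coordinates show that its entries are nonnegative and ordered like those of $w$. Thus $\gamma_0>0$, and we can define

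$$\rho_i(k,K)=\gamma_i/\gamma_0\in[0,1].$$

**Lemma A.4.** *Every subgradient at $w$ is constant on each lower block.*

*Proof.* Let $f(j)$ be the one-sided derivative of $F$ when $j$ entries of block $i$ rise at unit speed. It is the largest sum of those entries over all subgradients. The function $f$ is nondecreasing, with $f(0)=0$ and $f(k_i)=k_i\gamma_i$.

A subgradient that is not constant on the block gives $f(1)>\gamma_i$. Then $f$ is not convex, so there are $j$ and $c>0$ with

$$f(j+2)-f(j+1)<c<f(j+1)-f(j).$$

Obtain $\beta$ by raising $j$ entries of the block by $\varepsilon$. Let $x_2,x_3$ each raise one further entry by $\varepsilon$, and let $x_1$ raise the whole top block by $\varepsilon c/(K\gamma_0)$. All subgradients have sum $K\gamma_0$ on the top block. The derivatives of $F_1,F_2,F_{23},F_{12}$ at $\varepsilon=0^+$ are therefore

$$f(j)+c,\qquad f(j+1),\qquad f(j+2),\qquad f(j+1)+c.$$

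For small $\varepsilon$, this is a conflict. ∎

Below, $e_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, and vector inequalities are coordinatewise.

**Lemma A.5.**

*(a) If $\nu\ge0$ is an integer vector with $2\nu\le k$, $|\nu|\le K$ and $\nu_i\ge1$, then $\rho_i(k,K)=\rho_i(k-\nu,2K)$.*

*(b) If $t_i<t_j$, $k_i\ge2$ and $k'=k-e_i+e_j$, then $\rho_i(k,K)\rho_j(k',K)=\rho_i(k',K)\rho_j(k,K)$.*

*Proof.* For (a), set $j=0$ and let $a=(t_1^{[\nu_1]},\dots,t_m^{[\nu_m]})$, padded to length $\alpha=K$. For (b), let $a=(t_i)$ and $\alpha=1$. In both cases the two vectors in question have the form

$$w=(t_j^{[\alpha]},a,a,r),\qquad w'=(t_j^{[2\alpha]},a,r).$$

Let $\gamma'$ denote the block averages at $w'$. For real $h,\eta$, obtain $\tilde a$ from $a$ by adding $\varepsilon h$ to one copy of $t_i$. On $\beta=(\tilde a,a,a,r)$, take $x_1=(\tilde a\to t_j+\varepsilon\eta)$ and two copies $x_2,x_3$ of $(a\to t_j)$. Up to errors $o(\varepsilon)$,

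$$\begin{aligned}
F_1&=F(w)+\varepsilon\alpha\gamma_j\eta, & F_2&=F(w)+\varepsilon\gamma_ih,\\
F_{12}&\ge F(w')+\varepsilon\alpha\gamma_j'\eta, & F_{23}&=F(w')+\varepsilon\gamma_i'h.
\end{aligned}$$

Each equality perturbs either a lower block, where Lemma A.4 applies, or the whole top block. The inequality is the subgradient inequality.

If $\gamma_i\gamma_j'\ne\gamma_i'\gamma_j$, the linear forms $\gamma_ih-\alpha\gamma_j\eta$ and $\alpha\gamma_j'\eta-\gamma_i'h$ are independent. We can then make both positive, which gives a conflict. Thus $\gamma_i\gamma_j'=\gamma_i'\gamma_j$. Dividing by $\gamma_0\gamma_0'$ proves both statements. ∎

**Lemma A.6.** *There is an integer $R$, depending only on $m$, such that every regular $t$ has a vector $\rho(t)$ satisfying*

- *$\rho(k,2^r)=\rho(t)$ for all $k\ge\mathbf 1$ and $r\ge R$;*
- *$\rho_i(k,1)=\rho_i(t)$ whenever $k_i>R$.*

*Proof.* Let $K>m$ be a power of two. Lemma A.5(a), with $\nu=\mathbf 1$ and $\nu=\mathbf 1+e_i$, gives

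$$\rho(k+\mathbf 1,K)=\rho(k,2K)=\rho(k+\mathbf 1+e_i,K).$$

The first equality holds for all $k\ge\mathbf 1$, and the second when also $k_i\ge2$. So $\rho(\cdot,K)$ is constant on vectors with all entries at least three, and the constant is unchanged when $K$ doubles. Call it $\rho(t)$.

For every $k\ge\mathbf 1$, we get $\rho(k,4K)=\rho(k+2\cdot\mathbf 1,K)=\rho(t)$. This proves the first claim for any $R$ with $2^R>4m$. For the second, apply Lemma A.5(a) $R$ times with $\nu=e_i$ to obtain $\rho_i(k,1)=\rho_i(k-Re_i,2^R)$. ∎

*Proof of Theorem 4.3.* **A power law.** Use coordinates $\sigma_i=\log t_i$, and put $\pi_i=t_i\rho_i(t)\in[0,1]$. For $K=2^r$ with $r\ge R$, and $\kappa=k/K$, Euler's identity gives almost everywhere

$$\frac{\partial}{\partial\sigma_i}\log G_{k,K}(1,t)=\frac{\kappa_i\pi_i}{1+\sum_l\kappa_l\pi_l}=:V_i^\kappa.\tag{3}$$

Thus $\partial_jV_i^\kappa=\partial_iV_j^\kappa$ as distributions on $(-\infty,0)^m$. The available $\kappa$ are dense in the positive orthant, so bounded convergence extends this identity to the whole orthant. Expand it at $\kappa=0$. For $i\ne j$, the coefficients of $\kappa_i$ and $\kappa_i\kappa_j$ give

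$$\partial_j\pi_i=0,\qquad\partial_j(\pi_i\pi_j)=\partial_i(\pi_i\pi_j).$$

The first identity says that $\pi_i=\varphi(\sigma_i)$, with the same $\varphi$ for all $i$ by symmetry. The second says that $\varphi'\otimes\varphi=\varphi\otimes\varphi'$. If $\varphi\ne0$, testing in one variable gives $\varphi'=z\varphi$ for a constant $z$. In all cases,

$$\rho_i(t)=c\,t_i^{z-1}$$

almost everywhere, for some $c\ge0$. Since $\rho_i\le1$, we may take $z\ge1$.

**The constant $c$.** Put $\Lambda_K=F(1^{[K]})^z$. The function $\log G_{k,K}$ is locally Lipschitz, so we can integrate (3). Fixing the constant by letting $t\to0$ gives

$$G_{k,K}(1,t)^z=\Lambda_K\Big(1+\frac cK\sum_ik_it_i^z\Big).\tag{4}$$

By Lemma A.6, this also holds for $K=1$ if all $k_i>R$. For a large power of two $K$, letting $t\to\mathbf 1$ yields

$$\Lambda_{2K}=(1+c)\Lambda_K,\qquad\Lambda_{4K}=(1+c)\Lambda_{2K},\qquad\Lambda_{4K}=(1+3c)\Lambda_K.$$

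Hence $(1+c)^2=1+3c$, so $c\in\{0,1\}$.

If $c=0$, then (4) with $K=1$ gives $F(1^{[N]})=F(1)$ for arbitrarily large $N$. By monotonicity and homogeneity, $F(w)=F(1)\max w$.

If $c=1$, take $k=(2R+1,1,\dots,1)$ and suppose that $t_1$ is the smallest entry of $t$. For $j>1$, apply Lemma A.5(b) $R$ times, moving entries from block $1$ to block $j$. Throughout, $\rho_1(\cdot,1)=\rho_1(t)>0$, so $\rho_j(\cdot,1)$ does not change. At the end it equals $\rho_j(t)$ by Lemma A.6.

Thus (3) and (4) hold for this $k$ and $K=1$ on the convex region where $t_1$ is smallest. Letting $t_1\to0$ shows that $F=F(1)\|\cdot\|_z$ in dimension $m$. Finally, $m$ was arbitrary, and $F(1,1)/F(1)$ determines $z$. ∎

### A.5 Strictly Increasing Objectives

Theorem 4.1 gives one direction of Theorem 4.2. For the other, let $F$ be strictly increasing and incremental.

Lemma A.3 now gives a *tie rule*: if $F_1=F_2=F_3$, then the minimum of $F_{12},F_{13},F_{23}$ is attained at least twice. Indeed, if $F_{23}$ were the unique minimum, slightly raising the tops of $x_2,x_3$ would create a conflict.

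#### A.5.1 Comparisons below a common maximum

**Lemma A.7.** *Let $D>0$, $a\in[0,D]^\alpha$ and $b\in[0,D]^\gamma$, with $\alpha,\gamma\ge1$. The sign of*
$$\Delta(c)=F(D^{[\alpha]},b,c)-F(D^{[\gamma]},a,c)$$
*is the same for every vector $c$.*

*Proof.* Pad $c$ to a length $N$ so that it has at least $\max(\alpha,\gamma)$ zeros. Choose $T$ larger than $D$ and all entries of $c$. Group I consists of the ladders of $a$ and $b$ at distance $D$. Group II consists of the ladders of $c$ and $0^{[N]}$ at distance $T$. Place the groups so far apart that optimal sets of at least two centers meet both.

Suppose $\Delta(c)<0$. With three centers, we can attain cost $F(D^{[\alpha]},b,c)$. Putting two of them in group I costs at least $F(a,b,T^{[N]})$, which is strictly larger. Putting the only center of group I in the ladder of $a$ is also worse, since $\Delta(c)<0$.

So every optimal set of three centers has exactly one center in group I, in the ladder of $b$. The first two points of an ordering with optimal prefixes must include this center. Their optimality gives $\Delta(T^{[N]})\le0$. By symmetry, $\Delta(c)$ and $\Delta(T^{[N]})$ never have opposite strict signs.

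Now move along a path from $(D^{[\alpha]},0^{[\gamma]})$ through the given pair $(a,b)$ to $(0^{[\alpha]},D^{[\gamma]})$, lowering entries of the first vector and raising entries of the second. Both differences increase strictly and continuously from negative to positive. They never have opposite signs, so they vanish at the same point. Hence their signs agree. Any two vectors $c$ can use the same $N$ and $T$, which proves the lemma. ∎

Write $b\preceq a$ if $F(D^{[K]},b)\le F(D^{[K]},a)$, where $D>0$ bounds the entries of $a,b$ and $K$ bounds their lengths. By Lemma A.7, appending a common vector does not change this comparison. Two choices of $(D,K)$ therefore agree, since we can append either block to the other.

Thus $\preceq$ is a total preorder. It is continuous in each dimension, strictly increasing, and invariant under scaling and under appending a common vector. Write $\approx$ for its equivalence relation.

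**Lemma A.8.** *There is $z\in(0,\infty)$ such that $b\preceq a$ if and only if $\sum_ib_i^z\le\sum_ia_i^z$.*

*Proof.* By continuity, $\varepsilon^{[k]}\prec(1)$ for small $\varepsilon$. Scaling and continuity then give a unique number $\nu_k$ with $1^{[k]}\approx(\nu_k)$. The invariances give $\nu_{kl}=\nu_k\nu_l$, and $\nu_k$ is strictly increasing. Comparing powers of $k$ with powers of two shows that $\nu_k=k^{1/z}$ for some $z\in(0,\infty)$.

Consequently, an entry $(k/q)^{1/z}$ is equivalent to $k$ copies of $q^{-1/z}$. So $a\approx\big((\sum_ia_i^z)^{1/z}\big)$ whenever all $a_i^z$ are rational. Continuity extends this to all $a$. ∎

Replace $F$ by $w\mapsto F(w_1^{1/z},w_2^{1/z},\dots)^z$. Powers preserve relaxed ultrametrics, so our assumptions still hold, and now $z=1$. We obtain two identities, valid for every vector $c$:

$$F(D,D,a,c)=F(D,D,b,c)\quad\text{if }\max a,\max b\le D\text{ and }|a|=|b|,\tag{5}$$

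$$F(D,t,t,c)=F(D,D,2t-D,c)\quad\text{if }D/2\le t\le D.\tag{6}$$

For (5), turn $a$ into $b$ by finitely many transfers between two entries. Each transfer preserves $F$, by Lemmas A.7 and A.8 with $K=2$. For (6), Lemma A.7 with $\alpha=1$, $\gamma=2$ lets us assume $c=(D,D)$, and then (5) applies.

#### A.5.2 Vectors with a large sum

By (5), $F$ has a common value $G(m,s)$ on the vectors with sum $m$ whose maximum $s>0$ occurs at least twice. Homogeneity gives $G(m,s)=s\,g(m/s)$, where $g$ is continuous and strictly increasing on $[2,\infty)$.

**Lemma A.9.** *After multiplying $F$ by a positive constant, there is $\lambda\in[0,1)$ such that $G(m,s)=m-\lambda s$ whenever $m>100s$.*

*Proof.* **Available items.** Suppose that $m_0\ge6s$, $s_i\in[s,2s]$ and $\delta_i\ge4s$ for $i=1,2,3$. Then there are three items with

$$F_i=G(m_0+\delta_i,s_i),\qquad F_{ij}=G\big(m_0+\delta_i+\delta_j,\max(s_i,s_j)\big).\tag{7}$$

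Indeed, give item $i$ top $s_i$ and $n_i=\lceil\delta_i/s_i\rceil\ge2$ equal entries of total $n_is_i-\delta_i<2s$. Complete $\beta$ to sum $m_0$ using entries at most $s$.

**The level curve.** We claim that $G(m,s')\le G(m,s)$ for $s\le s'\le2s$ and $m\ge10s$. Otherwise $G(m+\eta,s)<G(m,s')$ for some $\eta>0$. In (7), take $m_0=6s$, tops $(s,s',s')$ and increments $(\delta+\eta,\delta,\delta)$ with $\delta=m-6s$. This is a conflict.

Thus $g(\mu)/\mu$ is nondecreasing for $\mu\ge10$, and in particular $g$ is unbounded. For $0<s<\sigma:=1/g(100)$, define $M(s)$ by $G(M(s),s)=1$. With $\mu=g^{-1}(1/s)$, we have $M(s)=\mu s=\mu/g(\mu)$. Hence $M$ is continuous and nondecreasing, $M(s)>100s$, and $M(s)/s\to\infty$ as $s\to0$. We show that $M$ is affine.

**Local affinity.** Call $s$ *active* if $M(2s/3)<M(s)$. Fix an active $s$, and let

$$s'\in I:=[s,4s/3]\cap(0,\sigma),\qquad\delta\in[3s,4s].$$

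Apply (7) at scale $2s/3$, with tops $(s_1,s_2,s_3)=(2s/3,s,s')$, with $m_0=M(s_1)-\delta$, and with $\delta_i=M(s_i)-m_0$. All three $F_i$ equal one. Since $\delta_1<\delta_2$, we have $F_{13}<F_{23}$. The tie rule gives $F_{13}=F_{12}$, that is,

$$G(M(s')+\delta,s')=G(M(s)+\delta,s)=:\tau>1.$$

The number $\tau$ does not depend on $s'$. By homogeneity,

$$\tau M(s'/\tau)=M(s')+\delta\qquad\text{for all }s'\in I.\tag{8}$$

As $\delta$ varies, $\tau$ fills a nondegenerate interval $J$.

Fix $h>1$, and let $Q(p)$ be the slope of the chord of $M$ from $p$ to $hp$. By (8), $Q(p/\tau)=Q(p)$ whenever $p,hp\in I$ and $\tau\in J$. Nearby $p,p'$ satisfy $p/\tau=p'/\tau'$ for suitable $\tau,\tau'\in J$. So $Q$ is constant on the interval of $p$ with $p,hp\in I$. Thus $M$ is affine along every geometric progression in $I$, and by continuity it is affine on $I$. By (8), it has the same slope on $I/\tau$.

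**Global affinity.** If $M$ is constant, put $\lambda=0$. Otherwise some value in the interior of its range is attained at just one point $s$. This point is active, and the slope $\lambda$ on its interval $I$ is positive.

Interior points of an interval of positive slope are active. By local affinity, every such interval therefore extends, with the same slope, all the way to $\sigma$. Let $s_*$ be the infimum of those $s$ for which $M$ has slope $\lambda$ on $[s,\sigma)$.

Suppose $s_*>0$. The function $\tau(s)=G(M(s)+3s,s)$ is continuous and exceeds one at $s_*$. So $s/\tau(s)<s_*$ for some $s>s_*$. This $s$ is active, and (8) gives an interval of slope $\lambda$ starting at $s/\tau(s)$. That interval extends to $\sigma$, a contradiction.

Hence $M(s)=M_0+\lambda s$ on $(0,\sigma)$, and $M_0>0$ because $M(s)/s\to\infty$. Homogeneity gives $G(m,s)=(m-\lambda s)/M_0$ for $m>100s$. Rescale so that $M_0=1$.

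Finally, for $1\le D\le2$, identity (6) gives $F(D,1^{[200]})=200+(1-\lambda)D$. Since $F$ is strictly increasing, $\lambda<1$. ∎

#### A.5.3 Extending the formula to all vectors

Let $\Phi(w)=|w|-\lambda\max w$ and $E=F-\Phi$. Call $w$ *good* if $E(w)=0$. We must show that every vector is good.

The *value* of an item is $v_x=\Phi(\beta+x)-\Phi(\beta)$. It increases strictly and continuously with the top $s_x$ of the item. With $s_0=\max\beta$, any two items satisfy

$$\Phi(\beta+x+y)=\Phi(\beta)+v_x+v_y+\lambda\big(\min(s_x,s_y)-s_0\big)_+.\tag{9}$$

We call the last term their *overlap*.

**Lemma A.10.** *Let $x,y,u$ be items of the same value $v$, with $\max(s_0,s_u)<s_y<s_x$. Let $x',u'$ be disjoint copies of $x,u$. Suppose that $s_u$ exceeds the entries selected by $u$, and that adding any of*

$$y,\quad u,\quad u+u',\quad y+u,\quad x+y,\quad x+u,\quad x+x'$$

*to $\beta$ gives a good vector, also after small changes of $s_y$ and $s_u=s_{u'}$. Then $\beta+x$ is good.*

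*Proof.* Let $e=E(\beta+x)$. The pairs $\{x,u\}$, $\{y,u\}$ and $\{u,u'\}$ have the same overlap.

If $e<0$, lower $s_u$ slightly so that $v+e<v_u<v$. By (9), $(x;u,u')$ is a conflict.

If $e>0$ and $\lambda=0$, raise $s_u$ slightly so that $v<v_u<v+e$. Then $(u;x,x')$ is a conflict.

If $e>0$ and $\lambda>0$, the pair $\{x,y\}$ has strictly larger overlap than $\{x,u\}$. Raise $s_y$ and $s_u$ slightly so that $v<v_y<v_u<v+e$, keeping $v_u-v_y$ below this difference in overlaps. Then $(y;x,u)$ is a conflict. ∎

*Proof of Theorem 4.2.* Define the *rank* of a vector as the number of entries above its largest repeated value, where zero counts as repeated. We induct on the rank. The zero vector is good.

**Rank zero.** Let $w=(D,D,\beta)$ with $D>0$ and $\max\beta\le D$. We use downward induction on $\lfloor|w|/D\rfloor$. Values of at least $101$ are covered by Lemma A.9.

By (5), we may replace $\beta$ by a vector with the same sum and arbitrarily small entries. Take

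$$x=(0^{[2]}\to D),\qquad y=\Big(0^{[101]}\to\tfrac{(2-\lambda)D}{101-\lambda}\Big),\qquad u=\Big(0^{[102]}\to\tfrac{(2-\lambda)D}{102-\lambda}\Big).$$

Once $s_0<s_u$, all three items have value $(2-\lambda)D+\lambda s_0$. Among the vectors required by Lemma A.10, those without $x$ are good by Lemma A.9. Those with $x$ have repeated maximum $D$ and sum greater than $|w|+D$, so they are good by induction. Hence $w$ is good.

**Rank one.** Let $w=(D,\beta)$, where the maximum $t<D$ of $\beta$ is repeated. If $t\ge D/2$, use (6) and the case of rank zero. The case $t=0$ will follow by continuity. So assume $0<t<D/2$, and take

$$x=(0\to D),\qquad v=D-\lambda(D-t),\qquad y=\Big(t^{[2]}\to t+\tfrac v{2-\lambda}\Big).$$

Both items have value $v\ge(1-\lambda)D$, and $t<s_y<D$. We choose $u$ in two ways. For either choice, all vectors required by Lemma A.10 have rank zero, except $\beta+x+y$ and $\beta+x+u$.

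First suppose $|\beta|\ge4D$. By (5), we may assume that $\beta$ contains eight copies of $t$. This leaves room for $y$ and for two copies of

$$u=\Big(t^{[3]}\to t+\tfrac v{3-\lambda}\Big).$$

The two remaining vectors have the same form as $w$, with a larger sum and with $t$ increased by more than $(1-\lambda)D/4$. Downward induction on $t$, in steps of this size and starting from $t\ge D/2$, shows that $w$ is good.

For general $|\beta|$, take $u=(0^{[k]}\to v/k)$ with $v/k<t$. The two remaining vectors again have the same form as $w$, now with $|\beta|$ increased by more than $(1-\lambda)D/2$. Downward induction on $|\beta|$, starting from $|\beta|\ge4D$, shows that $w$ is good.

**Rank $j\ge2$.** Let $w_1>\dots>w_j=s$ be the entries above the largest repeated value. In both arguments below, $x_2$ and $x_3$ are copies of $(0\to s)$. They have value $s$, and all overlaps vanish.

Suppose $E(w)<0$. Obtain $\beta$ by replacing $w_1$ with $b\in[0,w_1]$, and let $x_1=(b\to w_1)$. The value of $x_1$ is continuous in $b$. It is zero at $b=w_1$, and equals $w_1-\lambda(w_1-w_2)>s$ at $b=0$. Choose $b$ with $s<v_{x_1}<s-E(w)$.

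Every combination containing $x_2$ or $x_3$ has $s$ as a repeated value and at most $j-1$ larger entries. It is therefore good by induction. Relative to $\Phi(\beta)$, the quantities $F_1,F_2,F_{23},F_{12}$ are

$$v_{x_1}+E(w),\qquad s,\qquad 2s,\qquad v_{x_1}+s.$$

This is a conflict. Hence $E\ge0$ on all vectors of rank $j$.

Now suppose $E(w)>0$. Obtain $\beta$ by replacing the entry $s$ with zero. Let $x_1=(w_1\to w_1+\delta)$, choosing $\delta$ so that

$$s<v_{x_1}=(1-\lambda)\delta<s+E(w).$$

The vectors $\beta+x_1$ and $\beta+x_2+x_3$ have rank $j-1$ and are good. The vector $\beta+x_1+x_2$ has rank $j$, so $E\ge0$ there. Since $\beta+x_2$ equals $w$ up to order, we obtain

$$F_1=\Phi(\beta)+v_{x_1}<F_2,\qquad F_{23}=\Phi(\beta)+2s<F_{12}.$$

This is again a conflict.

Thus $F=\Phi$ everywhere. Undoing the rescaling and the change of exponent shows that the original objective is a positive multiple of $F_{z,\lambda}$. ∎
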